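# MINIMAX REGRET AGAINST AN ADVERSARIAL EXPERIMENT ON MANY CORRELATED QUESTIONS: THE SHARP WORST-CASE RATE FOR SYMMETRIC PRIORS WITH REPEATED BINARY SIGNALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A decision-maker has a known prior on the answers to $d$ yes/no questions and receives $n\ge2$ binary signals about each. The signals share one precision $\pi\in[\frac12,1]$, chosen by an adversarial Nature. She is judged by her average quadratic regret against an oracle who knows $\pi$. For one fair question this is the game of Che, Li and Luo, whose value stays away from zero however large $n$ is. We study how this failure of learning depends on the state space.

Code the answers as $\pm1$, and let $1/D$ be the mean squared entry of their covariance matrix. Call a prior *symmetric* if every answer is fair and the relabellings that preserve the prior act transitively on its support. For symmetric priors with $D\ge3$ we prove that the minimax regret lies between $c/D$ and $C/\sqrt{\log D}$, with absolute constants. It therefore vanishes exactly when $D\to\infty$, whatever the sample size and the higher-order dependence. The Hadamard code attains the order of the upper bound.

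Without symmetry, even pairwise independence does not suffice, and base rates matter. Let $\eta$ be the average squared prior mean of an answer. The worst regret over priors with parameters at least $D$ and $\eta\le\frac12$ tends to zero if and only if $\eta\log D\to\infty$. All the lower bounds use two-point mixtures of experiments.

## 1. INTRODUCTION

**The objects.** The state $\theta\in\{-1,1\}^d$ lists the answers to $d$ questions. It is drawn from a known prior $P$ that is not a point mass. A decision-maker (DM) sees $n$ signals about each question. Given $\theta$ the signals are independent, and each is correct with the same unknown probability $\pi\in[\frac12,1]$. She commits to beliefs $\hat q_j(X)$ about the events $\theta_j=1$, as functions of all the data $X$. The minimax regret is

$$V_n(P)=\inf_{\hat q}\ \sup_{\pi\in[1/2,1]}\ \frac1d\sum_{j=1}^d\mathbb E_\pi\Big[\big(\hat q_j(X)-\Pr\nolimits_\pi(\theta_j=1\mid X)\big)^2\Big].$$

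We describe the prior by its *effective dimension* and its *base-rate index*,

$$D(P)=\frac{d^2}{\sum_{j,k}\operatorname{Cov}(\theta_j,\theta_k)^2},\qquad \eta(P)=\frac1d\sum_j(\mathbb E\theta_j)^2 .$$

Pairwise independent fair questions have $D=d$, while $d$ copies of one fair question have $D=1$.

A *relabelling* permutes the questions and reverses the signs of some of them. We call $P$ *homogeneous* if the relabellings preserving $P$ act transitively on its support. We call it *symmetric* if also $\eta(P)=0$. Examples of symmetric priors are:

- a single fair question;
- the pairwise comparisons arising from a uniformly random ranking;
- the uniform law on any binary linear code with no constant coordinate.

The indicator of a uniformly random subset of a given size is homogeneous.

**The sources, and where they stop.** Che, Li and Luo [1] introduced this game for a binary state. A central finding of theirs is that the regret for one fair question remains positive as $n\to\infty$ (their Corollary 1). Nature achieves this by mixing pure noise with a precision of $\frac12+\Theta(n^{-1/2})$. The paper [2] encloses the values for $3\le n\le8$ in certified intervals, from about $0.03916$ down to about $0.03503$, and localises Nature's optimal mixture near two atoms.

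Both papers have two states. They leave open whether permanent regret is inherent in not knowing the precision, or disappears when the source speaks about a richer world.

For independent questions one expects it to disappear, since agreement between repeated signals measures $\pi$. Dependence defeats that argument. Put $t=(2\pi-1)\sqrt{nd}$. The agreement statistic is uninformative while $t\ll d^{1/4}$. Yet under some pairwise independent priors the oracle already learns the entire state just above $t=\sqrt{2\log d}$. Just below that threshold, all precisions produce nearly the same data.

**What is proved here.** Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. In particular they do not depend on $n$ or $d$. Bounds involving $\log D$ are for $D\ge3$.

(i) *The sharp worst-case rate for symmetric priors* (Theorems 5.1 and 6.1, Proposition 6.3). Every symmetric prior satisfies

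$$\frac cD\ \le\ V_n(P)\ \le\ \frac C{\sqrt{\log D}} .$$

The Hadamard priors are symmetric and have $V_n(P)\ge c/\sqrt{\log D}$ for large $D$. The lower bound $c/D$ holds for every prior. The upper bound holds for every homogeneous prior with an extra factor $\log\log D$.

(ii) *A base-rate threshold for arbitrary priors* (Theorems 4.1 and 6.5). For $0\le\eta\le\frac12$, let $\mathcal V_n(D,\eta)$ be the supremum of $V_n(P)$ over all $d$ and all priors with $D(P)\ge D$ and $\eta(P)\ge\eta$. Then

$$c\min\Big\{1,\frac1{\sqrt{\log D}}+\frac1{\eta\log D}\Big\}\le\mathcal V_n(D,\eta)\le C\min\Big\{1,\frac{\log(2/\eta)}{\sqrt{\log D}}+\frac1{\eta\log D}\Big\},\tag{1}$$

where both minima equal $1$ at $\eta=0$. Hence $\mathcal V_n(D,\eta)\to0$ if and only if $\eta\log D\to\infty$. The case $\eta=0$ shows that the upper bound in (i) needs a hypothesis on the prior.

(iii) *When regret vanishes* (Corollary 6.6). Take any sequence of games whose priors are homogeneous, or have $\eta$ bounded away from zero. The regret tends to zero if and only if $D\to\infty$. The same is true for every strictly proper scoring rule whose generator is continuous on $[0,1]$ and differentiable inside, including the logarithmic score.

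Within these classes, then, the sample size has no bearing on whether the DM can match the oracle. That is decided by the pairwise covariances of the questions.

**What is, and is not, new.** The one-question game is from [1], and Lemma 2.2 is the harmonic-mean bound of [2]. Proposition 3.1 combines two known ideas. One is the link between estimation error and the derivative of relative entropy [3, 4]. The other is Stein's use of superharmonic marginal densities [5]. The truncated second moment is standard (see [6]), and restricting a likelihood by overlap with the true state goes back to Franz and Parisi [7]. To our knowledge (i)–(iii) are new. Section 7 discusses the closest work.

**Method.** Let $m_t$ be the oracle's posterior mean. Although neither $t$ nor $m_t$ need be estimable, their product is, for every prior. In the relevant range of weak signals, a mixture over precisions estimates $t\,m_t$ with mean squared error $O(1+t\log(2+t))$ (Section 3). It remains to divide by a suitable estimate of $t$.

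Base rates supply such an estimate directly (Section 4). For symmetric priors we show that the threshold at which the data become distinguishable from noise is either large or sharp. In the second case $t$ can be estimated above the threshold, and a mixture adapted to the threshold removes the logarithm (Section 5). A related identity shows that a sharp threshold also forces regret (Section 6).

## 2. PRELIMINARIES

### 2.1. The game

Put $N=nd$ and let $Y\in\{\pm1\}^N$ list each $\theta_j$ $n$ times. Then $X_i=Y_i\zeta_i$, where the $\zeta_i$ are independent signs of mean $\delta=2\pi-1$. We index experiments by the *strength* $t=\delta\sqrt N$, and $\delta$ always means $t/\sqrt N$. We write $\mathbb P_t$ and $\mathbb E_t$ accordingly. Under $\mathbb P_0$ the data are uniform.

Inner products are normalised: $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Let $\mu$ and $\Sigma$ be the mean and covariance of $Y$, and let $Y'$ be an independent copy of $Y$. Then

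$$\eta=\|\mu\|^2,\qquad \frac1D=\frac1{N^2}\sum_{i,l}\Sigma_{il}^2=\mathbb E\langle Y-\mu,Y'-\mu\rangle^2 .$$

The density of $X$ relative to the uniform law is $L_t=\mathbb E\,\ell_{t,Y}$, where $\ell_{t,y}(x)=\prod_i(1+\delta x_iy_i)$. Define

$$m_t=\mathbb E_t[Y\mid X],\qquad e_{t,i}=\mathbb E_t[Y_i\mid X_{-i}],\qquad Q(t)=\mathbb E_t\|m_t\|^2,\qquad \Delta(t)=\tfrac12\mathbb E_0|L_t-1| .$$

Weaker data can be produced from stronger data by independent flips, so $Q$ and $\Delta$ are nondecreasing.

A *rule* is a map $b:\{\pm1\}^N\to\mathbb R^N$. Averaging the coordinates that belong to one question and clipping to $[-1,1]$ cannot increase its error. Thus

$$4V_n(P)=\inf_b\ \sup_{0\le t\le\sqrt N}\ \mathbb E_t\|b-m_t\|^2 .$$

Write $f^{(i)}(x)$ for the value of $f$ after flipping $x_i$. The operator $\mathcal Nf=\frac12\sum_i(f-f^{(i)})$ is self-adjoint under $\mathbb P_0$.

**Lemma 2.1.** *Let $0\le s,t<\sqrt N$.*

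(a) *We have $m_{t,i}=(e_{t,i}+\delta x_i)/(1+\delta x_ie_{t,i})$ and $|m_{t,i}-e_{t,i}|\le2\delta$. Also $\mathbb E_t[X_i\mid X_{-i}]=\delta e_{t,i}$, and $\mathbb E_t\|e_t-z\|^2\le\mathbb E_t\|m_t-z\|^2$ for every constant vector $z$.*

(b) $\mathbb E_0[L_t^2/L_s]\le\exp\big((t-s)^2/(1-s^2/N)\big)$.

(c) *We have $t\,\partial_tL_t=\mathcal NL_t$. Under $\mathbb P_t$, the score $\partial_t\log L_t$ has mean zero and variance at most $1/(1-\delta^2)$.*

*Proof.* Part (a) follows from Bayes' rule and Jensen's inequality. For (b), joint convexity of $u^2/v$ bounds the left side by
$$\mathbb E_0[\ell_{t,y}^2/\ell_{s,y}]=\big(1+(t-s)^2/(N-s^2)\big)^N.$$
The identity in (c) holds for each $\ell_{t,y}$. The score is the conditional expectation, given $X$, of $N^{-1/2}\sum_i\zeta_i/(1+\delta\zeta_i)$. This sum has mean zero and variance $1/(1-\delta^2)$. □

We write $|U|_p$ for the $L^p(\mathbb P_t)$ norm and $\log_+=\max(\log,0)$. Two elementary inequalities recur:

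$$|\log_+U|_2\le|\log_+U|_4\le C\log(2+\mathbb E_tU)\qquad(U\ge0),\tag{2}$$

$$\frac1{1+(z-x)^2}\le\frac{2\,(1+(z-y)^2)}{1+(x-y)^2}\qquad(x,y,z\in\mathbb R).\tag{3}$$

The bound (2) follows by integrating Markov's inequality.

### 2.2. Three bounds valid for every prior

**Lemma 2.2** (two-point mixtures). *For $s,t<\sqrt N$ put*

$$B(s,t)=\mathbb E_0\Big[\frac{L_sL_t}{L_s+L_t}\|m_s-m_t\|^2\Big].$$

*Then $B(s,t)=\min_b\big(\mathbb E_s\|b-m_s\|^2+\mathbb E_t\|b-m_t\|^2\big)$, and so $V_n(P)\ge B(s,t)/8$.*

*Proof.* Minimise the quadratic separately at each $x$. □

**Lemma 2.3** (weak signals teach little). $\mathbb E_t\|m_t-\mu\|^2\le2e^{t^2/2}D^{-1/4}$.

*Proof.* Since $L_t(m_t-\mu)=\mathbb E[(Y-\mu)\ell_{t,Y}]$,

$$\big(\mathbb E_t\|m_t-\mu\|\big)^2\le\mathbb E_0\|L_t(m_t-\mu)\|^2=\mathbb E\Big[\langle Y-\mu,Y'-\mu\rangle\prod_i(1+\delta^2Y_iY_i')\Big].\tag{4}$$

The right side is at most $e^{t^2}D^{-1/2}$. Now use $\|m_t-\mu\|\le2$. □

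**Lemma 2.4** (truncated second moment). *Fix a strength $s$ and numbers $\gamma\ge0$, $\varepsilon>0$. Put*

$$F_y(x)=\mathbb E\big[\mathbf 1\{\langle y,Y'\rangle>\gamma\}\,\ell_{s,Y'}(x)\big],\qquad p=\mathbb P_s\big(F_Y(X)>\varepsilon\big).$$

*Then $2\Delta(s)\le p+(2p+\varepsilon+e^{s^2\gamma}-1)^{1/2}$.*

*Proof.* Let $\tilde L(x)=\mathbb E[\ell_{s,Y}(x)\mathbf 1\{F_Y(x)\le\varepsilon\}]$. Then $\tilde L\le L_s$ and $\mathbb E_0\tilde L=1-p$. In $\mathbb E_0[\tilde LL_s]$, split $L_s$ into $F_Y$ and the remainder, and use $\mathbb E_0[\ell_{s,y}\ell_{s,y'}]\le e^{s^2\langle y,y'\rangle}$. This gives
$$\mathbb E_0\tilde L^2\le\mathbb E_0[\tilde LL_s]\le\varepsilon+e^{s^2\gamma}.$$
Finally, $\mathbb E_0|L_s-1|\le p+(\mathbb E_0(\tilde L-1)^2)^{1/2}$. □

### 2.3. Conventions for the upper bounds

Since $V_n(P)\le\frac14$, we may assume that $D$ exceeds any fixed absolute constant. The constant rule $\mu$ gives
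$$4V_n(P)\le d^{-1}\sum_j\operatorname{Var}\theta_j\le\sqrt{d/D}.$$
If $N<\sqrt D$ this is at most $D^{-1/4}$, which implies the upper bounds in (i) and (ii).

From Lemma 3.3 to the end of Section 5 we therefore assume that $D$ is large and $N\ge\sqrt D$. We put

$$a=\tfrac12\sqrt{\log D},\qquad T=\sqrt N/a^4 .$$

A strength is *weak* if $t\le T/2$. Note that $T\ge e^{a^2}/a^4$. By Lemma 2.3,

$$\mathbb E_t\|m_t-\mu\|^2\le2D^{-1/8}\le1/a\qquad(t\le a).\tag{5}$$

## 3. FORECASTING THE SIGNALS WITHOUT KNOWING THE PRECISION

Let $\rho$ be a positive Lipschitz function on $[0,t_{\max}]$, where $t_{\max}\le\sqrt N$. Define

$$H=1+\int_0^{t_{\max}}\rho(s)L_s\,ds,\qquad v_i(x)=\sqrt N\,x_i\,\frac{H(x)-H^{(i)}(x)}{H(x)+H^{(i)}(x)} .$$

Thus $v_i/\sqrt N$ is the mixture's forecast of $X_i$ from the other signals.

**Proposition 3.1.** *Suppose that $s\rho'(s)\le\Lambda\rho(s)$ almost everywhere, with $\Lambda\ge0$. For any prior and any $t<\sqrt N$, put $R=L_t/H$. Then*

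$$\mathbb E_t\|v-te_t\|^2\le4(1+\Lambda)+\frac{4t}{\sqrt{1-\delta^2}}\ \mathrm{sd}_t(\log R),\tag{6}$$

*where $\mathrm{sd}_t$ is the standard deviation under $\mathbb P_t$. If $I=[t,t+\frac{1-\delta}2]$ lies in $[0,t_{\max}]$, then*

$$\mathbb E_tR\le\frac4{(1-\delta)\min_I\rho}.\tag{7}$$

*Proof.* By Lemma 2.1(c) and integration by parts,

$$\mathcal NH=t_{\max}\rho(t_{\max})L_{t_{\max}}-\int_0^{t_{\max}}(\rho+s\rho')L_s\,ds\ \ge\ -(1+\Lambda)H .$$

Let $\varphi(z)=z-1-\log z\ge0$. Self-adjointness of $\mathcal N$ gives

$$\begin{aligned}\frac12\sum_i\mathbb E_t\,\varphi\big(R^{(i)}/R\big)&=\mathbb E_0[L_t\,\mathcal N\log R]-\mathbb E_0[H\,\mathcal NR]\\&=t\operatorname{Cov}_t(\partial_t\log L_t,\log R)-\mathbb E_0[R\,\mathcal NH]\\&\le\frac t{\sqrt{1-\delta^2}}\,\mathrm{sd}_t(\log R)+1+\Lambda .\end{aligned}\tag{8}$$

To bound the left side from below, condition on $X_{-i}$. Put

$$p=\tfrac12(1+\delta e_{t,i}),\qquad p'=\tfrac12(1+v_i/\sqrt N),\qquad z=\frac{p'(1-p)}{p(1-p')}.$$

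The conditional mean of $\varphi(R^{(i)}/R)$ is $p\varphi(z)+(1-p)\varphi(1/z)$. After exchanging the two outcomes if necessary, we may assume $z\ge1$. Then $\varphi(z)\ge(z-1)^2/(2z)$, and

$$(p'-p)^2=\frac{p^2(1-p)^2(z-1)^2}{(pz+1-p)^2}\le\frac{p(z-1)^2}{4z}\le\tfrac12\,p\varphi(z).$$

So the conditional mean is at least $2(p'-p)^2=(v_i-te_{t,i})^2/(2N)$. Summing over $i$ proves (6).

For (7), Lemma 2.1(b) gives $\mathbb E_t[L_t/L_s]\le e^{1/2}\le2$ for $s\in I$. By Jensen's inequality, $1/H$ is at most $(|I|\min_I\rho)^{-1}$ times the average of $1/L_s$ over $I$. □

Let $v^\circ$ be the vector $v$ for the choice $\rho(s)=(1+s)^{-2}$ on $[0,\sqrt N]$.

**Corollary 3.2.** *For every prior and every $t<\sqrt N$,*

$$\mathbb E_t\|v^\circ-te_t\|^2\le4+\frac{Ct}{\sqrt{1-\delta}}\log\frac{2+t}{1-\delta}.$$

*Proof.* Here $\Lambda=0$. We have $\mathbb E_tR^{-1}=\mathbb E_0H\le2$, and $\mathbb E_tR\le4(2+t)^2/(1-\delta)$ by (7). Apply (2) to $R$ and to $R^{-1}$. □

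For a rule $b$ write $\mathcal E(b,t)=\mathbb E_t\min\{1,\|b-e_t\|^2\}$.

**Lemma 3.3** (reduction to weak strengths). *For every rule $b$,*

$$V_n(P)\le C\sup_{t\le T/2}\mathcal E(b,t)+C/a .$$

*Proof.* Put $M=a^4$. Since $n\ge2$, there are at least $N/3$ disjoint pairs of signals in which both signals concern the same question. The products within pairs are independent signs of mean $\delta^2$. Let $\check\delta$ be the square root of the positive part of their average. Then

$$\mathbb E_t(\check\delta-\delta)^2\le\mathbb E_t|\check\delta^2-\delta^2|\le\sqrt{3/N}.$$

The event $|\check\delta-\delta|>1/(6M)$ therefore has probability at most $CM^2/\sqrt N$. We define a rule with values in $[-1,1]^N$ by three cases, and bound its squared error relative to $m_t$ off that event.

If $\check\delta\le1/(3M)$, use $b$, clipped. This case requires $t$ to be weak. By Lemma 2.1(a) it contributes at most $C\mathcal E(b,t)+C/M^2$.

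If $\check\delta\ge1-1/M$, use $X$. This case requires $\delta\ge1-2/M$. It contributes at most $\mathbb E_t\|X-Y\|^2=2(1-\delta)\le4/M$.

Otherwise both $\delta$ and $\check\delta$ are at most $1-1/(2M)$. Let $\check e$ be $v^\circ/(\check\delta\sqrt N)$, clipped, so that

$$\|\check e-e_t\|\le3M\big(N^{-1/2}\|v^\circ-te_t\|+|\check\delta-\delta|\big).$$

Insert $(\check e,\check\delta)$ into the formula for $m_t$ in Lemma 2.1(a). That formula is $CM$-Lipschitz in this range. By Corollary 3.2, this case contributes at most $CM^5N^{-1/2}\log N$.

Since $N\ge e^{2a^2}$, every term other than $C\mathcal E(b,t)$ is at most $C/a$. □

## 4. ARBITRARY PRIORS WITH BASE RATES

**Theorem 4.1.** *For $n\ge2$ and every prior with $D\ge3$ and $\eta>0$,*

$$V_n(P)\le C\Big(\frac{\log(2/\eta)}{\sqrt{\log D}}+\frac1{\eta\log D}\Big).$$

*Proof.* The statistic $\tilde t=\sqrt N\langle X,\mu\rangle/\eta$ is unbiased for the strength. Its variance given $Y$ is at most $1/\eta$. By Cauchy–Schwarz, $\operatorname{Var}\langle Y,\mu\rangle\le\eta D^{-1/2}$. Hence

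$$\mathbb E_s(\tilde t-s)^2\le\eta^{-1}(1+s^2D^{-1/2})\qquad(0\le s\le\sqrt N).\tag{9}$$

We first sharpen Corollary 3.2 for weak $t\le D^{1/4}$. Put $W=1+(\tilde t-t)^2$, so that $\mathbb E_tW\le3/\eta$. By (3) and (9),

$$\mathbb E_t\frac1{RW}=\mathbb E_0\frac HW\le\frac4\eta\Big(\frac1{1+t^2}+\int_0^\infty\frac{(1+s)^{-2}+D^{-1/2}}{1+(s-t)^2}\,ds\Big)\le\frac C{\eta(1+t)^2}.$$

Let $\bar R=R/(1+t)^2$. Then $\mathbb E_t\bar R\le C$ by (7), and

$$|\log\bar R|\le\log_+\bar R+\log_+\frac1{\bar RW}+\log W .$$

Thus (2) gives $\mathrm{sd}_t(\log R)\le C\log(2/\eta)$.

Put $t^+=\max(t,a)$. Using (6) for $t\le D^{1/4}$ and Corollary 3.2 for larger $t$, we obtain for every weak $t$

$$\mathbb E_t\|v^\circ-te_t\|^2\le C\,(t^+)^2\log(2/\eta)/a.\tag{10}$$

Now take $\hat t=\max(\tilde t,a)$ and $b=\mu+(v^\circ-\tilde t\mu)/\hat t$. Then

$$\hat t\,(b-e_t)=(v^\circ-te_t)+(t-\tilde t)\mu+(t-\hat t)(e_t-\mu),$$

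and $|\hat t-t^+|\le|\tilde t-t|$. If $|\tilde t-t|\le t^+/2$, it follows that

$$\|b-e_t\|\le\frac2{t^+}\big(\|v^\circ-te_t\|+3|\tilde t-t|\big)+\mathbf 1_{\{t<a\}}\|e_t-\mu\| .$$

If $|\tilde t-t|>t^+/2$, the right side exceeds $1$. So its second moment bounds $\mathcal E(b,t)$. By (10), (9) and (5), that moment is at most $C\log(2/\eta)/a+C/(\eta a^2)$. Lemma 3.3 completes the proof. □

## 5. HOMOGENEOUS AND SYMMETRIC PRIORS

### 5.1. The theorem

**Theorem 5.1.** *Let $n\ge2$ and $D\ge3$.*

(a) *If $P$ is homogeneous, then $V_n(P)\le C\log\log D/\sqrt{\log D}$.*

(b) *If $P$ is symmetric, then $V_n(P)\le C/\sqrt{\log D}$.*

We shall measure the strength with the statistics $\log L_s(X)$. Put $\phi_s(t)=\mathbb E_t\log L_s$.

Relabellings act on signal vectors, and $\ell_{s,gy}(gx)=\ell_{s,y}(x)$. Under a homogeneous prior, the law of $\log L_s(X)$ given $Y=y$ is therefore the same for every $y$ in the support, at every strength. The same is true of the law of $F_y(X)$ in Lemma 2.4.

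**Lemma 5.2.** *Let $P$ be homogeneous and $0<s\le T$. For a set $\mathcal A$ of positive prior probability and a point $y$ of the support, put*

$$G(x)=\log\mathbb E[\mathbf 1_{\mathcal A}(Y')\ell_{s,Y'}(x)],\qquad\psi(t)=\mathbb E_t[G(X)\mid Y=y].$$

(a) *For either sign and $z\ge0$, $\mathbb P_t(\pm(G-\psi(t))\ge2sz\mid Y=y)\le e^{-z^2/2}$. The same bound holds unconditionally for $\log L_s-\phi_s(t)$.*

(b) *If $t\ge s$ and $Q(s)\ge2a^{-4}$, then $\phi_s(t)-\phi_s(s)\ge\frac12s(t-s)Q(s)$.*

(c) *If $s\le a^{5/4}$, then $\psi'(t)\ge\psi'(t')-1$ for $0\le t'\le t\le T$. This applies in particular to $\phi_s$.*

(d) *If $\max(1,s)\le t\le T$ and $\Delta(t)\le\frac12$, then $\phi_s(t)\le Ct$. If also $s<t$, then*
$$Q(s)\le\frac{Ct}{s(t-s)}+2a^{-4}.$$

*Proof.* Put $r=s/\sqrt N\le a^{-4}$ and $\beta=\operatorname{artanh}r\in[r,2r]$. The formula

$$G(x)=\log\mathbb E\big[\mathbf 1_{\mathcal A}(Y')e^{\beta\sum_ix_iY_i'}\big]-N\log\cosh\beta$$

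extends $G$ to a convex function on $\mathbb R^N$. Its first, second and third partial derivatives are bounded by $\beta$, $\beta^2$ and $8\beta^3$ respectively.

(a) Flipping one coordinate changes $G$ by at most $2\beta$. Apply the bounded-differences inequality, stated in Section 8. Homogeneity gives the unconditional version.

(b) Take $G=\log L_s$, whose gradient at a vertex is $\beta m_s$. Draw $X$ at strength $s$. Independently replace each $X_i$ by $Y_i$ with probability $\lambda=(\delta-r)/(1-r)$. The result has strength $t$, so convexity gives

$$\phi_s(t)-\phi_s(s)\ge\beta\lambda N\,\mathbb E_s\langle m_s,Y-X\rangle=\beta\lambda N(Q(s)-r)\ge\tfrac12s(t-s)Q(s).$$

(c) Let $\nabla_if=x_i(f-f^{(i)})/2$. Differentiating the product law of the signals twice gives

$$\psi''(t)=\frac1N\sum_{i\ne l}y_iy_l\,\mathbb E_t[\nabla_i\nabla_lG\mid Y=y].$$

The number $\nabla_i\nabla_lG(x)$ is the average of $\partial_i\partial_lG$ over a square of side $2$ with vertex $x$. It therefore differs from $\partial_i\partial_lG(x)$ by at most $C\beta^3$. Since the Hessian is positive semidefinite,
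$$\psi''\ge-\beta^2-CN\beta^3\ge-Ca^{15/4}/\sqrt N.$$
Over an interval of length at most $T$, the slope can thus fall by at most $Ca^{-1/4}\le1$.

(d) We have $\mathbb P_t(L_t>4)\le\frac43\Delta(t)\le\frac23$. With (a), this gives $\phi_t(t)\le Ct$. Nonnegativity of relative entropy gives $\phi_s(t)\le\phi_t(t)$ and $\phi_s(s)\ge0$. Now apply (b). □

### 5.2. An upper confidence bound for the strength

**Proposition 5.3.** *If $P$ is homogeneous and $a\le A\le T/2$, then*

$$V_n(P)\le C\Big(Q(A)+\frac{\log A}A+\frac1a\Big).$$

*Proof.* Call an integer $k\in[A,T]$ *eligible* if $Q(k)\ge1/a$. For such $k$ put
$$z_k=\sqrt{6\log k},\qquad u_k=k+8z_k/Q(k).$$
*Accept* $k$ if $\log L_k(X)\le\phi_k(k)+2kz_k$. Let $\hat t$ be the least $u_k$ over accepted $k$, and put $b=v^\circ/\hat t$. If no $k$ is accepted, put $\hat t=\infty$ and $b=0$.

Fix a weak $t$. If $u_k\le t$, Lemma 5.2(b) gives $\phi_k(t)\ge\phi_k(k)+4kz_k$. By Lemma 5.2(a), such a $k$ is accepted with probability at most $k^{-3}$. Thus $\mathbb P_t(\hat t<t)\le C/a$. On the event $\hat t\ge t$,

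$$\|b-e_t\|\le\frac{\|v^\circ-te_t\|}{\max(t,A)}+\Big(1-\frac t{\hat t}\Big)\|e_t\| .$$

By Corollary 3.2, the first term has second moment at most $C\log A/A$. If $t\le A$ or $Q(t)\le1/a$, the second term has second moment at most $Q(A)+1/a$ on this event.

Otherwise $k=\lceil t\rceil$ is eligible. It is rejected with $\mathbb P_k$-probability at most $k^{-3}$. By Cauchy–Schwarz and Lemma 2.1(b), it is rejected with $\mathbb P_t$-probability at most $Ck^{-3/2}$. When it is accepted and $\hat t\ge t$,

$$\Big(1-\frac t{\hat t}\Big)^2\le\frac{u_k-t}t\le\frac{9z_k}{t\,Q(t)} .$$

Since $\mathbb E_t\|e_t\|^2\le Q(t)$, the second term contributes at most $9z_k/t+Ck^{-3/2}\le C\log A/A$. Apply Lemma 3.3. □

*Proof of Theorem 5.1(a).* If $\eta\ge1/a$, use Theorem 4.1. If $\eta<1/a$, then (5) gives
$$Q(a)=\eta+\mathbb E_a\|m_a-\mu\|^2\le2/a,$$
and we use Proposition 5.3 with $A=a$. □

### 5.3. An early detection threshold is sharp

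**Proposition 5.4.** *Let $P$ be symmetric, and suppose that $\Delta(t_1)=\frac12$ for some $t_1\le a^{5/4}$. Put $w=t_1^2/a^2$. Then $1\le w\le\sqrt a$, and the following hold.*

(a) *$\Delta(t_1-hw)\le C/(1+h)$ for $0\le h\le t_1/w$.*

(b) *There are a number $t_2$ with $t_1\le t_2\le\min(t_1+Cw,\,2t_1)$ and a statistic $\hat t\ge t_2$ such that*

$$\mathbb E_t\big(\hat t-\max(t,t_2)\big)^2\le Cw^2\qquad(0\le t\le T).$$

*Proof.* Since $\mu=0$,

$$4\Delta(a)^2\le\mathbb E_0L_a^2-1\le\mathbb Ee^{a^2\langle Y,Y'\rangle}-1\le e^{a^2}\mathbb E|\langle Y,Y'\rangle|\le D^{-1/4}.$$

So $\Delta(a)<1/a$ and $t_1>a$, which gives the range of $w$.

*Step 1: the likelihood grows quickly beyond any detectable strength.* Suppose that $s\le t_1$ and $\nu:=\Delta(s)\ge1/a$. Then $s>a$ and $\nu\le\frac12$. We claim that

$$\phi_s(t)\ge2a^2\,\frac{t-s}s-Ct\log(1/\nu)\qquad(s\le t\le T).\tag{11}$$

Apply Lemma 2.4 with $\gamma=D^{-1/4}$ and $\varepsilon=\nu^2/4$. For large $D$ we have $e^{s^2\gamma}-1\le\varepsilon$. If $p\le\varepsilon$, the lemma would give $2\nu\le\nu^2/4+\nu$, which is false. So $p>\varepsilon$, and by homogeneity the same probability is obtained conditionally on any $Y=y$.

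Take $G=\log F_y$ in Lemma 5.2. Part (a) of that lemma gives

$$\psi(s)\ge\log\varepsilon-2s\sqrt{2\log(1/\varepsilon)}\ge-Cs\log(1/\nu).$$

The prior probability of $\{y':\langle y,y'\rangle>\gamma\}$ does not depend on $y$. By Chebyshev's inequality it is at most $D^{-1/2}=e^{-2a^2}$. Jensen's inequality then gives $\psi(0)\le-2a^2$. By Lemma 5.2(c),

$$\phi_s(t)\ge\psi(t)\ge\psi(s)+(t-s)\Big(\frac{\psi(s)-\psi(0)}s-1\Big),$$

which implies (11).

*Step 2: proof of (a).* Let $s=t_1-hw$, and suppose that $\nu=\Delta(s)\ge1/a$. Compare (11) at $t=t_1$ with the bound $\phi_s(t_1)\le Ct_1$ of Lemma 5.2(d). Since $a^2w=t_1^2$, this gives $h\le C\log(1/\nu)$. So in all cases
$$\Delta(s)\le\max(1/a,\,e^{-ch}).$$
As $h\le t_1/w\le a$, part (a) follows.

*Step 3: proof of (b).* Put $\phi=\phi_{t_1}$ and $t_2=t_1+Kw$, where $K$ is an absolute constant. For large $D$ we have $t_2\le2t_1$. By (11) with $s=t_1$, and Lemma 5.2(d),

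$$\phi(t_2)-\phi(t_1)\ge(2K-C)t_1,$$

where $C$ does not depend on $K$. Fix $K$ so that the right side is at least $Kt_1$. Then $\phi$ has slope at least $t_1/w\ge a^{3/4}$ somewhere in $[t_1,t_2]$. Lemma 5.2(c) gives

$$\phi'\ge\frac{t_1}{2w}\quad\text{on }[t_2,T].$$

Also $\phi(t)\le\phi(t_2)+t_2$ for $t\le t_2$. This is clear if $\phi(t)\le0$, because $\phi(t_2)>0$. If $\phi(t)>0$, then $\phi(0)\le0$ forces a positive slope somewhere in $[0,t]$, so $\phi'\ge-1$ on $[t,t_2]$.

Let $\hat t\in[t_2,T]$ be the point at which $\phi$ is nearest to $\log L_{t_1}(X)$. The last two observations give

$$|\hat t-\max(t,t_2)|\le\frac{2w}{t_1}\big(|\log L_{t_1}(X)-\phi(t)|+t_2\big).$$

Lemma 5.2(a) bounds the second moment of the right side by $Cw^2$. □

### 5.4. Proof of Theorem 5.1(b)

Suppose first that $\Delta(a^{5/4})\le\frac12$. Take $A=a^{5/4}/2$. Lemma 5.2(d) gives $Q(A)\le C/a$, and Proposition 5.3 gives $V_n(P)\le C/a$.

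Otherwise Proposition 5.4 applies, by continuity of $\Delta$. In the rest of the proof write $t^+=\max(t,t_2)$. Use Proposition 3.1 with

$$\rho(s)=(1+s^+-s)^{-2}\quad\text{on }[0,T],\qquad\Lambda=2t_2 .$$

This weight equals $1$ above $t_2$ and has total mass at most $1$ below $t_2$. We claim that

$$|\log R|_2\le C\log(2w)\qquad\text{for every weak }t.\tag{12}$$

For the negative part of $\log R$, put $W=1+(\hat t-t^+)^2$, so that $\mathbb E_tW\le Cw^2$. By (3) and Proposition 5.4(b),

$$\mathbb E_t\frac1{RW}=\mathbb E_0\frac HW\le2+\int_{t_2}^T\frac{Cw^2}{1+(s-t^+)^2}\,ds\le Cw^2 .$$

Applying (2) to $W$ and to $1/(RW)$ gives $|\log_+(1/R)|_2\le C\log(2w)$.

For the positive part, (7) gives $\mathbb E_tR\le C(1+t^+-t)^2$. If $t\ge t_1$, this is at most $Cw^2$ and (2) suffices.

If $t=t_1-hw$ with $h>0$, then $\mathbb E_tR\le Cw^2(1+h)^2$. Since $H\ge1$, we also have

$$\mathbb P_t(R>2)\le\mathbb P_t(L_t>2)\le2\Delta(t)\le\frac C{1+h}.$$

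Hölder's inequality and (2) now give

$$|\log_+R|_2\le\log2+C\,\frac{\log\big(2w(1+h)\big)}{(1+h)^{1/4}}\le C\log(2w).$$

This proves (12). By (6), $\mathbb E_t\|v-te_t\|^2\le Ct^+\log(2w)$ for every weak $t$.

Take $b=v/\hat t$. If $|\hat t-t^+|\le t^+/2$, then

$$\|b-e_t\|\le\frac2{t^+}\Big(\|v-te_t\|+|\hat t-t^+|+(t^+-t)\|e_t\|\Big).$$

In the contrary case the right side exceeds $1$. Since $t_2-t_1\le Cw$, we obtain

$$\mathcal E(b,t)\le C\Big(\frac{\log(2w)}{t_1}+\frac{w^2}{t_1^2}+\mathbf 1_{\{t<t_1\}}\frac{(t_1-t)^2}{t_1^2}\,Q(t)\Big).$$

For $t_1/2\le t<t_1$, Lemma 5.2(d) gives $Q(t)\le C/(t_1-t)+2a^{-4}$. For smaller $t$, use $Q(t)\le Q(t_1/2)$. In both cases the last term is at most $C/a$.

Finally, $t_1=a\sqrt w$ and $1\le w\le\sqrt a$. So the first two terms in the bracket sum to

$$\frac{\log(2w)}{a\sqrt w}+\frac w{a^2}\le\frac Ca .$$

Lemma 3.3 completes the proof. □

## 6. WHAT TWO-POINT MIXTURES GUARANTEE NATURE

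The conventions of Section 2.3 are no longer in force. Terms $o(1)$ refer to $d\to\infty$ and are uniform in all other parameters.

### 6.1. Bounded effective dimension forces regret

**Theorem 6.1.** *For $n\ge2$ and every prior, $V_n(P)\ge B(0,1)/8\ge c/D$.*

*Proof.* Put $L=L_1$ and $g(x)=N^{-1/2}\Sigma x$. Then

$$\mathbb E_0[L\langle m_1-\mu,g\rangle]=\mathbb E_1\langle Y-\mu,g(X)\rangle=1/D,\qquad\mathbb E_0\|g\|^2=1/D .$$

Under $\mathbb P_0$ each $g_i$ is a linear form in independent fair signs, so $\mathbb E_0g_i^4\le3(\mathbb E_0g_i^2)^2$. Minkowski's inequality gives $(\mathbb E_0\|g\|^4)^{1/2}\le\sqrt3/D$. By Jensen's inequality,
$$\mathbb E_0L^4\le(1+6/N+1/N^2)^N\le e^7.$$
Since $m_0=\mu$, two applications of Cauchy–Schwarz yield

$$D^{-2}\le B(0,1)\;\mathbb E_0\big[L(1+L)\|g\|^2\big]\le C\,B(0,1)/D .\qquad\square$$

### 6.2. A sharp threshold forces regret

Put $J(s,t)=\mathbb E_0[(L_t-L_s)^2/(L_t+L_s)]$. Then

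$$\tfrac12\big(\mathbb E_0|L_t-L_s|\big)^2\le J(s,t)\le\mathbb E_0|L_t-L_s|.\tag{13}$$

**Lemma 6.2.** *For every prior and $0\le s\le t\le\sqrt N/2$,*

$$(s\partial_s+t\partial_t)J(s,t)\le C\big(t^2B(s,t)+(t-s)^2+t^4/N\big).$$

*Proof.* Put $S=L_t+L_s$ and $\omega=(L_t-L_s)/S$. The operator $s\partial_s+t\partial_t$ acts as $\mathcal N$ on both $S$ and $S\omega$. Hence

$$(s\partial_s+t\partial_t)J=\mathbb E_0\big[2\omega\,\mathcal N(S\omega)-\omega^2\mathcal NS\big]=\frac12\sum_i\mathbb E_0\big[S(\omega-\omega^{(i)})^2\big].$$

We have

$$\omega-\omega^{(i)}=\frac{2L_sL_t}{SS^{(i)}}\Big(\frac{L_s^{(i)}}{L_s}-\frac{L_t^{(i)}}{L_t}\Big),\qquad\frac{L_t^{(i)}}{L_t}=\frac{1-\delta x_ie_{t,i}}{1+\delta x_ie_{t,i}} .$$

On $[-\frac12,\frac12]$ the function $(1-z)/(1+z)$ is $8$-Lipschitz and at least $\frac13$. Therefore $S^{(i)}\ge S/3$, and

$$(s\partial_s+t\partial_t)J\le C\,\mathbb E_0\Big[\frac{L_sL_t}S\|te_t-se_s\|^2\Big].$$

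By Lemma 2.1(a), $\|te_t-se_s\|\le t\|m_t-m_s\|+4t\delta+(t-s)$. Since $\mathbb E_0[L_sL_t/S]\le1$, the claim follows. □

For $d$ a power of two, the *Hadamard prior* is uniform on the $2d$ rows and negated rows of the Sylvester Hadamard matrix. These vectors form a group under coordinatewise multiplication, and they have mean zero and identity covariance. So the prior is symmetric and $D=d$. Distinct vectors in its support have inner product $0$ or $-1$.

**Proposition 6.3.** *For the Hadamard prior with $d$ large and $n\ge2$, there are strengths $s\le t\le\sqrt N/2$ with $t-s\le200$ and $B(s,t)\ge c/\sqrt{\log d}$. Consequently $V_n(P)$ is of order exactly $1/\sqrt{\log d}$.*

*Proof.* Put $t_0=\sqrt{2\log(2d)}$ and $t_\pm=t_0\pm100$.

Apply Lemma 2.4 at $s=t_-$, with $\gamma=0$ and $\varepsilon=10^{-4}$. Then $F_y=\ell_{s,y}/(2d)$. Under $\mathbb P_s$, the sum of independent terms $\log\ell_{s,Y}(X)$ has mean $s^2/2+o(1)$ and variance $(1+o(1))s^2$. Also
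$$\log(2d\varepsilon)\ge s^2/2+100s+1.$$
Chebyshev's inequality gives $p\le(1+o(1))10^{-4}$, whence $\Delta(t_-)\le0.02$.

Now consider the event that $\sqrt N\langle X,y\rangle>t_0+50$ for some $y$ in the support. By Hoeffding's inequality it has probability at most $e^{-1250}$ under $\mathbb P_0$, and at least $1-e^{-1250}$ under $\mathbb P_{t_+}$. So $\Delta(t_+)\ge0.98$.

Put $\kappa=t_-/t_+$ and $f(t)=J(\kappa t,t)$. By (13) and the monotonicity of $\Delta$, we have $f(t_-)\le0.08$ and $f(t_+)\ge1.8$. Thus $f'(t)\ge1/200$ for some $t\in[t_-,t_+]$. For $s=\kappa t$ we have $t-s\le200$, and Lemma 6.2 gives

$$t/200\le tf'(t)\le C\,(t^2B(s,t)+1).$$

For large $d$ this yields $B(s,t)\ge c/t$. Lemma 2.2 and Theorem 5.1(b) give the last assertion. □

### 6.3. Pairwise independence is not enough

In the next example a clean state observed poorly looks like a noisy state observed well.

**Proposition 6.4.** *Let $d$ be a large power of two, $n\ge2$, $t=\sqrt{512\log d}$ and $20/t\le h\le\frac12$. There is a prior on $d$ pairwise independent fair questions for which $B((1-h)t,t)\ge h^2/10$.*

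*Proof.* Draw $Z$ from the Hadamard prior. Independently draw a type $\tau$ uniformly from $\{1,1-h\}$. Given these, let $\xi_1,\dots,\xi_d$ be independent signs of mean $\tau$, and put $\theta_j=Z_j\xi_j$. This prior has mean zero and identity covariance. We identify $d$-vectors with their $n$-fold repetitions. Put $s=(1-h)t$.

*The oracle's mean is close to $\tau Z$.* Fix $r\in\{s,t\}$, and let $g=\mathbb E_r[Y\mid X,Z,\tau]$. Apply (4) to a single question, conditionally on $(Z,\tau)$. We may subtract $1$ from the product in (4), since the other factor has mean zero. This gives

$$\mathbb E_r\|g-\tau Z\|^2\le C\big((1+r^2/N)^n-1\big)^{1/2}\le Ct/\sqrt d=o(h^2).$$

For a Hadamard vector $z$, put $S_z=\sqrt N\langle X,z\rangle$. Given $(Z,\tau)$, it has mean $r\tau\langle Z,z\rangle$. Apply Hoeffding's lemma first to the signals and then to $\xi$. Since $1+r^2/d\le2$, each one-sided deviation of size $u$ has probability at most $e^{-u^2/4}$.

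Let $\hat Z$ maximise $S_z$, and let $\hat\tau$ be the type for which $r\hat\tau$ is nearest to $S_{\hat Z}$. As $r\tau\ge t/4$ and $r\ge t/2$,

$$\mathbb P_r(\hat Z\ne Z)\le2d\,e^{-t^2/256}=2/d,\qquad\mathbb P_r(\hat Z=Z,\ \hat\tau\ne\tau)\le e^{-h^2t^2/64}\le0.002 .$$

So $\mathbb E_r\|\hat\tau\hat Z-\tau Z\|^2\le(0.002+o(1))h^2$. Now $m_r=\mathbb E_r[g\mid X]$ is at least as close to $g$ in mean square as $\hat\tau\hat Z$ is. The triangle inequality gives

$$\mathbb E_r\|m_r-\tau Z\|^2\le(0.002+o(1))h^2.\tag{14}$$

*The DM confuses the types.* Compare two laws of $(Z,X)$. The first has strength $s$ and type $1$. The second has strength $t$ and type $1-h$. The $\chi^2$-divergence of the second from the first satisfies

$$1+\chi^2=\Big(\mathbb E\Big(1+\frac{t^2U}{N-s^2}\Big)^n\Big)^d,\qquad U=(\xi-1+h)(\xi'-1+h),$$

where $\xi,\xi'$ are independent signs of mean $1-h$. Here $\mathbb EU=0$ and $|U|\le4$. Hoeffding's lemma bounds the right side by $\exp(32t^4/d)=1+o(1)$. The two laws are therefore $o(1)$ apart in total variation.

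For every vector $b$ we have $\|b-Z\|^2+\|b-(1-h)Z\|^2\ge h^2/2$. Each type has probability $\frac12$, so every rule satisfies

$$\mathbb E_s\|b-\tau Z\|^2+\mathbb E_t\|b-\tau Z\|^2\ge(1-o(1))\,h^2/4 .$$

Combine this with (14) and the inequality $\|b-m_r\|^2\ge\frac12\|b-\tau Z\|^2-\|m_r-\tau Z\|^2$. By Lemma 2.2,
$$B(s,t)\ge(\tfrac18-0.004-o(1))h^2.\qquad\square$$

**Theorem 6.5** (the base-rate threshold). *The bounds (1) hold for all $n\ge2$, $D\ge3$ and $0\le\eta\le\frac12$. In particular $\mathcal V_n(D,\eta)\to0$ if and only if $\eta\log D\to\infty$.*

*Proof.* The upper bound follows from Theorem 4.1 and $V_n(P)\le\frac14$.

For the lower bound, let $d\ge D$ be the least power of two that is large enough for Propositions 6.3 and 6.4. Then $\log d\le C\log D$. Start from either of those priors, and append $d_0=\lceil2\eta d\rceil\le d$ questions whose answers are known to be $+1$. The new prior $P'$ has
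$$D(P')=(d+d_0)^2/d\ge D,\qquad \eta(P')=d_0/(d+d_0)\ge\eta.$$

Keep the two precisions that had strengths $s,t$ in the old game. Let $\ell,\ell'$ be the corresponding densities of the new signals. The harmonic mean in Lemma 2.2 is multiplied by at least $\min(\ell,\ell')$, and the normalised squared distance by at least $\frac12$. By Jensen's inequality and the computation in Lemma 2.1(b),

$$\mathbb E_0\min(\ell,\ell')\ge\mathbb E_0\frac{\ell\ell'}{\ell+\ell'}\ge\frac1{1+\mathbb E_0[\ell^2/\ell']}\ge\tfrac12e^{-2(d_0/d)(t-s)^2}.$$

Hence
$$V_n(P')\ge\tfrac1{32}\,e^{-2(d_0/d)(t-s)^2}B(s,t).$$

With Proposition 6.3 this gives $c/\sqrt{\log D}$. In Proposition 6.4 take $h=\min\{\frac12,\,20/(t\sqrt\eta)\}$. Then $(d_0/d)(ht)^2\le800+o(1)$, and we obtain $c\min\{1,1/(\eta\log D)\}$. The larger of the two bounds gives the left side of (1).

The last assertion follows from (1), since $\log(2/\eta)\le\log(2\log D)$ once $\eta\log D\ge1$. □

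### 6.4. A consequence for other scoring rules

Let $\Phi$ be continuous and strictly convex on $[0,1]$, and differentiable on $(0,1)$. Following [1], define $V_n^\Phi(P)$ by replacing the squared difference between the oracle's belief $q$ and the DM's belief $p\in(0,1)$ with

$$\mathrm{Br}(q,p)=\Phi(q)-\Phi(p)-\Phi'(p)(q-p).$$

**Corollary 6.6** (when regret vanishes). *Consider a sequence of priors $P_k$ and sample sizes $n_k\ge2$. Suppose that every $P_k$ is homogeneous, or that $\inf_k\eta(P_k)>0$. Then for each fixed $\Phi$ as above,*

$$V^\Phi_{n_k}(P_k)\to0\quad\Longleftrightarrow\quad D(P_k)\to\infty .$$

*Proof.* For quadratic loss, combine Theorems 4.1, 5.1 and 6.1. It remains to show that $V^\Phi\to0$ if and only if $V\to0$.

Convexity gives $\mathrm{Br}(q,p)\ge\Phi(q)+\Phi(p)-2\Phi(\frac{p+q}2)$. For each $\varepsilon>0$, this is bounded away from zero on $|p-q|\ge\varepsilon$. So $V^\Phi\to0$ implies $V\to0$.

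Conversely, let $p^\varepsilon$ denote $p$ clipped to $[\varepsilon,1-\varepsilon]$. Then
$$\mathrm{Br}(q,q^\varepsilon)\le\max\{\mathrm{Br}(0,\varepsilon),\mathrm{Br}(1,1-\varepsilon)\}.$$
This tends to zero with $\varepsilon$, because $\mathrm{Br}(0,\varepsilon)\le\Phi(0)-2\Phi(\varepsilon)+\Phi(2\varepsilon)$, and similarly at $1$.

For fixed $\varepsilon$, the function $\mathrm{Br}$ is bounded and uniformly continuous on $[0,1]\times[\varepsilon,1-\varepsilon]$. Clipping rules whose quadratic regret vanishes therefore gives $\limsup V^\Phi\le\sup_q\mathrm{Br}(q,q^\varepsilon)$. Let $\varepsilon\to0$. □

## 7. WHAT IS NOT CLAIMED

**Exact values and Nature's optimal support.** The constants are poor, and the results concern orders of magnitude. The rate $1/\sqrt{\log D}$ is the worst case among symmetric priors; we do not determine the order of $V_n(P)$ for each one. Two-point mixtures attain that worst-case order, but we do not show that they are exactly optimal.

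**Two logarithms.** For homogeneous priors with nonzero mean, we do not know whether the factor $\log\log D$ can always be removed. The two sides of (1) agree in order when $\eta$ is fixed, and when $\eta=O(1/(\sqrt{\log D}\log\log D))$. In between they differ by a factor of at most $C\log\log D$.

**One signal per question.** The assumption $n\ge2$ cannot be dropped from Theorem 5.1. For $n=1$ and the uniform prior on $\{\pm1\}^d$, the data are uniform at every precision and $m_t=\delta X$. The value is then $\frac1{16}$ for every $d$.

**Other models and computation.** The prior is known, and all signals share one precision. Our rules evaluate the likelihoods $L_s$, which may be computationally hard.

**Prior work.** Estimating error rates from repeated answers is classical [8]. Denoising when both source and channel are uncertain is studied in [9], under a minimax risk criterion.

The nearest recent work concerns denoisers that are not told the level of Gaussian noise [10, 11, 12]. The guarantees of Kadkhodaie, Pooladian, Chewi and Simoncelli [11] assume low intrinsic dimension and show that the posterior of the noise level concentrates. Shen [12] studies minimax estimation of that level. Here the strength need not be estimable: for the Hadamard prior, every strength up to $t_-$ gives a law within $0.02$ of pure noise in total variation.

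Thresholds for detection and recovery have been located in many planted models, for example in [6, 13, 14]. The principle that symmetry sharpens thresholds is due to Friedgut and Kalai [15]. Proposition 5.4 is in that spirit, but uses none of these results.

## 8. VERIFICATION

The proofs use no numerical computation and have not been machine-checked. Beyond elementary inequalities, they rely on two standard facts, both found in [16].

- *Hoeffding's lemma.* If $U$ takes values in an interval of length $l$, then $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2l^2/8}$ for all real $\lambda$.
- *The bounded-differences inequality.* Let $f$ be a function of $N$ independent variables that changes by at most $l$ when one variable changes. Then $\Pr(f-\mathbb Ef\ge u)\le\exp(-2u^2/(Nl^2))$ for $u\ge0$. For sums this is Hoeffding's inequality.
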